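# A tight trade-off between the number and the coefficient size of cover, knapsack and split cuts for zero–one parity systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherali and Glover proposed to tighten a 0–1 program by repeatedly deriving unit-coefficient cuts from a surrogate knapsack constraint and from bounding inequalities that may be earlier cuts. We study what it costs to keep the coefficients small in such a process. We exhibit infeasible parity systems with $n$ variables and $O(n)$ cover inequalities of bounded support. For these systems, the least number of cuts with integer coefficients of magnitude at most $n^r$ that proves infeasibility is $2^{n^{\Theta(1/r)}}$. This holds for every integer $r$ between $1$ and $\varepsilon\log n/\log\log n$, where $\varepsilon>0$ is an absolute constant.

The upper bound uses only Chvátal–Gomory cuts. The lower bound allows, at any rank, higher-order cover cuts and split cuts from arbitrary disjunctions. It also allows all valid inequalities for a surrogate 0–1 knapsack set augmented by up to $n^{\varepsilon/r}$ current constraints, and it persists under branching on variables.

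*Keywords:* 0–1 integer programming; Cover inequalities; Surrogate constraints; Split cuts; Cutting-plane proofs; Tseitin formulas

## 1. Introduction

Cover inequalities [1] are attractive in part because their coefficients are small. Sherali and Glover [24] kept this feature in their *higher-order cover (HOC) cuts* $\sum_{j\in J}x_j\ge p$, which are implied by a knapsack constraint together with two-sided bounds on sums of variables. They suggested taking a surrogate constraint as the knapsack constraint, reusing earlier cuts as bounds, and lifting the results. This gives a general scheme for 0–1 programs. We ask how much any such scheme loses by keeping its coefficients small, and how quickly the loss disappears as they grow.

Let $Q\subseteq[0,1]^n$ be the current relaxation, given by the original inequalities and the cuts added so far. We consider two kinds of cuts $cx\le c_0$, with $c\in\mathbb Z^n$ and $c_0$ real.

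* A *lattice cut of order $t$* is valid for $\{x\in Q: Dx\in\mathbb Z^t\}$, for some integer $t\times n$ matrix $D$ with entries of any size (see [13]).
* A *knapsack cut of order $t$* is valid for the binary points that satisfy some $t$ or fewer current inequalities and one surrogate constraint $ax\ge a_0$. The latter may be any real inequality valid for $Q$.

Chvátal–Gomory (CG), lift-and-project, Gomory mixed-integer and split cuts are lattice cuts of order 1. An HOC cut is a CG cut, however many bounding inequalities it uses [24, Proposition 3]. Lifted cover cuts are knapsack cuts. So are lifted HOC cuts that use at most $t$ current bounding inequalities, and semantic inferences [15] from $t$ premises.

A *refutation* is a sequence of cuts after which $Q$ is empty. It *has coefficients at most $W$* if $\|c\|_\infty\le W$ for every cut. Logarithms are to base 2.

**Theorem 1.** *There are a constant $\varepsilon>0$ and an explicit infinite family of polytopes $P\subseteq[0,1]^n$ without binary points, each defined by $O(n)$ inequalities with $O(1)$ nonzero coefficients, all $\pm1$, such that the following holds for large $n$ and every integer $1\le r\le\varepsilon\log n/\log\log n$.*

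*(a) Every refutation of $P$ by lattice and knapsack cuts of order at most $n^{\varepsilon/r}$, with coefficients at most $n^r$, has more than $2^{n^{\varepsilon/r}}$ cuts.*

*(b) Some refutation of $P$ by CG cuts, with coefficients at most $n^r$, has at most $2^{n^{21/r}}$ cuts.*

On these instances, therefore, the coefficient bound determines the length up to the constant in the top exponent, whether or not the stronger cuts are available. Every polynomial bound forces $2^{n^{\Omega(1)}}$ cuts. Raising the degree of that bound by a suitable constant factor saves a superpolynomial factor. For cuts of order at most $\log n$, the coefficient size needed for quasi-polynomial length is $n^{\Theta(\log n/\log\log n)}$.

Our instances are Tseitin's parity systems. These were long conjectured to need exponentially many CG cuts (see [10,16]). Beame et al. [2] refuted them with quasi-polynomial trees that branch on sums of variables, and Dadush and Tiwari [11] turned those trees into $n^{O(\log n)}$ CG cuts. Theorem 1 shows that the conjecture holds for our family under every coefficient bound polynomial in $n$, even for much stronger cuts.

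Earlier lower bounds are of a different kind. Those in [18] concern particular lifted cover inequalities, and those in [6,16] concern rank or depth. The interpolation bounds of [5,21,12] concern instances that remain hard with large coefficients. Buss and Clote [7] asked whether large coefficients help at all. De Rezende et al. [14] showed that they do when the number of stored inequalities is also restricted. Theorem 1 has no such restriction. Our coefficient bound is a function of $n$, and we do not address the variant in [14] in which coefficients may be polynomial in the length of the refutation.

To prove part (a), we start from the list of cut normals and build a nonempty set $K\subseteq P$ that no cut removes. Protected points are a standard tool for rank bounds [9,6], but here they must depend on the normals. We confine the contradiction to a sparse random subgraph, which leaves many free variables. These are used to give each normal a large optimal face. On such a face, any other normal either loses substantial value or is approximated, to one further digit in base $n^{\Omega(1)}$, by a combination of a few normals. We hold those few constant and repeat. Coefficients of size $n^r$ run out of digits after $O(r)$ stages.

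Section 2 describes the instances. Sections 3 and 4 develop the fixing and rounding procedures, and Section 5 constructs $K$. Sections 6 and 7 prove the two parts of Theorem 1, and Section 8 concludes.

## 2. The parity instances and a sparse selection

### 2.1. The instances

Let $G_0=(V,\mathcal E)$ be an 18-regular graph on $M$ vertices such that

$$|\delta(A)|\ge4|A|\quad\text{whenever }|A|\le M/2. \tag{1}$$

Ramanujan graphs [20] have this property. Choose $h$ with $M^{17}\le2^h<2M^{17}$.

Replace each $v\in V$ by $2^h$ *terminals* $(v,w)$, $w\in\{0,1\}^h$. Replace each edge $vv'$ by a butterfly network with layers $0,\dots,h$, each indexed by $\{0,1\}^h$. Layers $0$ and $h$ are the terminals of $v$ and $v'$. A vertex of layer $i-1$ is joined to the two vertices of layer $i$ that agree with it outside coordinate $i$. Finally, replace every edge by a *bundle* of three parallel edges.

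The resulting graph $G$ has degree at most 108 and $n=54Mh2^h$ edges, so $M^{18}\le n\le M^{19}$ for large $M$. Fix $v_0\in V$. Give the terminal $(v_0,0)$ parity $\pi=1$, and give all other vertices parity $0$. The polytope $P\subseteq[0,1]^n$ is defined by the cover inequalities

$$\sum_{j\in I}(1-x_j)+\sum_{j\in\delta(v)\setminus I}x_j\ge1,\qquad v\in V(G),\quad I\subseteq\delta(v),\quad |I|\not\equiv\pi_v\pmod 2. \tag{2}$$

For binary $x$, these say that $x(\delta(v))\equiv\pi_v$ at every vertex. Summing over the vertices shows that this is impossible.

### 2.2. Parameters

Put $\sigma=n^{\varepsilon/r}\ge\log n$ and $W=n^r$. Until part (a) is proved, suppose that $P$ has a refutation with at most $2^\sigma$ cuts, of order at most $t=\lfloor\sigma\rfloor$ and with coefficients at most $W$. Let $C$ consist of $0$ and the left-hand side vectors of all original inequalities and cuts, written in $\le$ form.

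Let $R$ be the least integer with $M^{R-1}>nW$, so that $R\le40r$. Define

$$H=\lceil\log(|C|(2nW+1))\rceil,\qquad p=RH+2,\qquad m=RpH^2+1,$$

$$k_0=36(2pH+3),\qquad k=(t+1)k_0,\qquad \eta=\frac1{2k(R+2)},$$

$$\omega_i=nW/M^i,\qquad \tau_i=\omega_{i+1}/(2h).$$

Each of $h,H,R,p,m,k,1/\eta$ is $\sigma^{O(1)}$, with an absolute exponent. Fix an absolute constant $\gamma$ so large that $\Lambda=\sigma^\gamma$ dominates the finitely many products of these quantities that occur below. Put

$$u_i=\Lambda^{R+1-i},\qquad 0\le i\le R.$$

Since $u_0\le n^{41\gamma\varepsilon}$, we can fix $\varepsilon\le1/3$ so that $u_0\le\sqrt M$. We call a number, or the size of a set, *small at stage $i$* if it is at most $\eta u_i/(8m)$.

### 2.3. Selecting paths and free variables

Select one terminal $(v,w_v)$ for each $v\in V$, with $w_{v_0}=0$. Each $e\in\mathcal E$ then has a unique $h$-edge butterfly path between its two selected terminals. Let $\chi_e\in\{0,1\}^n$ mark the first variable of each bundle on this path. For $c\in C$, write $\hat c=(c\chi_e)_{e\in\mathcal E}$.

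A *move* is a binary vector with exactly two ones, both in the same bundle. There are $n$ moves, and a move changes no parity.

Consider an index $i<R$, a vector $c\in C$, and, for some $0\le s<p$, vectors $b_1,\dots,b_s\in C$ and moves $\mu_1,\dots,\mu_s$ such that the matrix $(b_j\mu_l)$ is nonsingular. Exactly one vector $c^\circ=c-\sum_j\alpha_jb_j$ vanishes on these moves. Call

$$\{\mu\text{ a move}:\ |c^\circ\mu|>\tau_i\} \tag{3}$$

a *residual set*. Since $|C|n\le2^H$, there are at most $Rp2^{pH}\le2^{2pH}$ residual sets. A residual set *hits* $e\in\mathcal E$ if it contains a move from a bundle on the path of $e$.

**Proposition 1.** *One can select the terminals, and $R$ batches of $M^3$ groups of $M^5$ moves each, with the following properties. The selected moves lie in distinct bundles, none on a selected path. Every residual set that is disjoint from some group hits at most $k_0$ edges.*

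**Proof.** Choose all $w_v$ with $v\ne v_0$, and all moves, independently and uniformly. There are $RM^8$ selected moves and $9Mh$ path bundles. As $n\ge M^{18}$, the first property fails with probability $o(1)$.

A residual set of size greater than $2^h/M^2$ has density at least $M^{-4}$ among the moves. A given group misses it with probability at most $e^{-M}$. Thus, with probability $1-o(1)$, every such set meets every group.

Now fix a residual set of size at most $2^h/M^2$. If $e$ is not incident with $v_0$, its path uses each bundle of its butterfly with probability $2^{-h-1}$. Hence $e$ is hit with probability at most $M^{-2}$. These events are independent along a matching. The probability that all edges of some matching of size $2pH+2$ in $G_0-v_0$ are hit is therefore at most $(9/M)^{2pH+2}\le2^{-2pH-2}$. With probability at least $3/4$, this happens for none of these residual sets. Each then hits at most $36(2pH+2)+18\le k_0$ edges. □

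Fix such a selection. For a sum $s$ of distinct selected moves and $z\in[0,1]^{\mathcal E}$, put

$$x(s,z)=s+\sum_{e\in\mathcal E}z_e\chi_e. \tag{4}$$

On $G_0$, give $v_0$ parity 1 and all other vertices parity 0. Suppose that, for each $v\in V$, the restriction of $z$ to $\delta(v)$ is a convex combination of binary vectors of the correct parity. The same is then true of $x(s,z)$ at every vertex of $G$, so $x(s,z)\in P$.

## 3. Fixing variables while preserving linear equations

This section and the next take place on $G_0$.

### 3.1. Regular points and valid patterns

For $z\in[0,1]^{\mathcal E}$, let $U$ be the set of its integral coordinates. Let $S$ be the set of vertices all of whose edges lie in $U$, and note that $|S|\le|U|$. For $\lambda\ge3$, call $z$ *$\lambda$-regular* if:

* $|U|\le M/4$, and $z$ satisfies the parity equations of $S$;
* $|\delta(A)\setminus U|\ge\lambda|A|$ for all $A\subseteq V\setminus S$ with $|A|+|S|\le M/2$;
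* $|z_e-\frac12|\le1/(2k)$ for all $e\notin U$.

Let $E\subseteq\mathcal E$ with $|E|\le k$. A pattern $\rho\in\{0,1\}^E$ is *valid* for $z$ if it agrees with $z$ on $E\cap U$ and satisfies the following condition. Whenever $|A|\le k$ and $\delta(A)\subseteq U\cup E$, the values of $z_U$ and $\rho$ on $\delta(A)$ sum to $\sum_{v\in A}\pi_v$ modulo 2.

Restrictions of valid patterns are valid. Also, if $z'$ agrees with $z$ on $U$, then every pattern valid for $z'$ is valid for $z$. The combination of expansion and pairwise independence used next is familiar from [4].

**Proposition 2.** *Let $z$ be 3-regular and $|E|\le k$.*

*(a) If $\rho$ is valid, $A\subseteq V\setminus S$ and $|A|+|S|\le M/2$, then the parity equations of $A$ have a binary solution extending $z_U$ and $\rho$.*

*(b) The restriction $z_E$ is a convex combination of valid patterns.*

**Proof.** Let $\mathcal A$ consist of the sets $A\subseteq V\setminus S$ with $|A|+|S|\le M/2$ and $\delta(A)\subseteq U\cup E$. By expansion, each has size at most $k/3$. Hence $\mathcal A$ is closed under symmetric difference. Since the equations of $S$ hold, the parity conditions in the definition of validity are exactly those of the members of $\mathcal A$.

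If the system in (a) were inconsistent, some sum of its equations would contain no unfixed variable and would be false. That sum is the condition of a member of $\mathcal A$, contrary to validity.

For (b), the condition of each nonempty member of $\mathcal A$ involves at least three variables of $E\setminus U$. Thus the conditions are consistent, and a uniformly random valid pattern has pairwise independent uniform coordinates on $E\setminus U$. Reweight this distribution by

$$1+4\sum_{e\in E\setminus U}(z_e-\tfrac12)(\rho_e-\tfrac12).$$

This function is nonnegative and has mean 1. The reweighted distribution has mean $z_E$. □

Taking $E=\delta(v)$ shows that $x(s,z)\in P$ for every 3-regular $z$.

### 3.2. States

Let $T$ be a matrix whose rows are $\hat c$ for at most $RpH$ vectors $c\in C$. A *relation* is an integer vector $d$ with $Td=0$, and its *length* is $\|d\|_1$. The sums of subsets of the columns of $T$ take at most $2^{RpH^2}<2^m$ values. Hence

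$$\text{any $m$ coordinates support a nonzero }\{0,\pm1\}\text{-relation.} \tag{5}$$

An *exchange for $e$* is a $\{0,\pm1\}$-relation $d$ of length at most $m$ with $d_e=1$. Let $L(U,\ell)$ be the real span of the relations of length at most $\ell$ that vanish on $U$.

Put $\lambda_i=4-i/(R+1)$. A *state of stage $i$* is a pair $(T,z)$ satisfying the following conditions.

* **(S1)** $z$ is $\lambda_i$-regular, $|U|\le\sum_{j<i}u_j$, and $|z_e-\frac12|\le i\eta$ outside $U$.
* **(S2)** For every $e\notin U$ and every $Z$ with $|Z|\le u_i$, some exchange for $e$ vanishes on $(U\cup Z)\setminus\{e\}$.
* **(S3)** $z\in\mathbb Z^{\mathcal E}+L(U,m)$.

The matrix with no rows and the all-$\frac12$ vector form a state of stage 0.

**Proposition 3.** *Suppose that $T$ and $U$ satisfy (S2) at stage $i$. Let $X$ be small at that stage and disjoint from $U$.*

*(a) If $y\in\mathbb R^X$ and $\|y\|_1$ is small, then some $w\in L(U,m)$ equals $y$ on $X$ and has $|w_e|\le\eta/2$ elsewhere.*

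*(b) A vector of $L(U,\ell)$ that vanishes on $X$ lies in $L(U\cup X,m\ell)$. A vector of $\mathbb Z^{\mathcal E}+L(U,\ell)$ that is integral on $X$ lies in $\mathbb Z^{\mathcal E}+L(U\cup X,m\ell)$.*

**Proof.** For each $e\in X$, repeated use of (S2) gives $\lfloor u_i/(2m)\rfloor\ge u_i/(4m)$ exchanges that vanish on $(U\cup X)\setminus\{e\}$ and whose supports meet only in $e$. Let $\bar d^e$ be their average. Then $w=\sum_{e\in X}y_e\bar d^e$ proves (a).

For (b), let $d^e$ be one of these exchanges. The linear map $w\mapsto w-\sum_{e\in X}w_ed^e$ sends relations to relations vanishing on $X$, and it multiplies length by at most $m$. It therefore maps $L(U,\ell)$ into $L(U\cup X,m\ell)$. It fixes $w$ if $w_X=0$, and it changes $w$ by an integer vector if $w_X$ is integral. □

The following routine takes a state of stage $i\le R$ and a valid pattern $\rho$ on $E$. Each application will specify a rule for adding extra edges.

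**Routine FIX$(E,\rho)$.**

*Initialization.* Set $U'=U\cup E$ and $S'=S$.

*Step 1.* If some $A\subseteq V\setminus S'$ has $|A|+|S'|\le M/2$ and $|\delta(A)\setminus U'|<\lambda_{i+1}|A|$, add $A$ to $S'$, add all its incident edges to $U'$, and repeat this step.

*Step 2.* If the rule calls for extra edges, add them to $U'$ and return to Step 1. Otherwise, stop.

**Proposition 4.** *Let $\kappa$ be $|E|$ plus the number of extra edges, and suppose that $19(R+1)\kappa$ is small at stage $i$. Then $|U'\setminus U|\le19(R+1)\kappa$. Moreover, $z_U$ and $\rho$ extend to some $y\in\{0,1\}^{U'}$ such that every vector equal to $y$ on $U'$, and within $1/(2k)$ of $\frac12$ elsewhere, is $\lambda_{i+1}$-regular.*

**Proof.** Put $A^*=S'\setminus S$. An edge of $\delta(A^*)\setminus U$ has an end in exactly one of the sets $A$ added in Step 1. When that set was added, the edge was outside $U'$, or belonged to $E$, or was an extra edge. Therefore

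$$\lambda_i|A^*|\le|\delta(A^*)\setminus U|\le\lambda_{i+1}|A^*|+\kappa.$$

This gives $|A^*|\le(R+1)\kappa$ and the size bound. In particular, $|U'|\le2\sqrt M$.

Proposition 2(a) supplies a vector $y$ satisfying the equations of $A^*$. At termination Step 1 does not apply. So the required expansion holds, and $S'$ contains every vertex all of whose edges lie in $U'$. □

**Proposition 5.** *Let $(T,z)$ be a state of stage $i<R$, and let $\rho$ be a valid pattern on $E$. Let $T'$ be obtained by adding rows $\hat c$, $c\in C$, to $T$, with at most $RpH$ rows in total. Then there is a state $(T',z')$ of stage $i+1$ with*

$$z'_U=z_U,\qquad z'_E=\rho,\qquad Tz'=Tz.$$

**Proof.** Run FIX with the following rule. Add $e\notin U'$ whenever it violates (S2) for $T'$, $U'$ and $u_{i+1}$, and record a witnessing set $Z_e$.

To count the extra edges, scan them in the order of addition. Retain an edge if it lies in no $Z_e$ belonging to an edge already retained. If $m$ edges were retained, (5) would give a $T'$-relation on them. Up to sign, it would be an exchange for the earliest edge $e$ of its support, otherwise avoiding $Z_e$ and the set $U'$ at that time. This is impossible. So there are at most $m(u_{i+1}+1)$ extra edges, and Proposition 4 applies.

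By Proposition 3, there is $z^1\in z+L(U,m)$ that equals $y$ on $U'$, is within $\eta/2$ of $z$ elsewhere, and lies in $\mathbb Z^{\mathcal E}+L(U',m^2)$. These spaces refer to $T$.

Let $L'$ denote $L(U',m)$ formed with $T'$. By (5), it has codimension less than $m$ among the vectors vanishing on $U'$. Write

$$z^1=g+w+\sum_j\alpha_jd^j,\qquad g\in\mathbb Z^{\mathcal E},\quad w\in L',\quad0<\alpha_j<1,$$

where the $d^j$ are $T$-relations of length at most $m^2$ that vanish on $U'$, and their number is minimal. There are fewer than $m$ of them. Otherwise a linear dependence modulo $L'$ would let us change the $\alpha_j$ until one became integral.

Thus $\xi=\sum_j\alpha_jd^j$ has $\ell_1$-norm and support size at most $m^3$, and $T\xi=0$. Proposition 3(a), applied to $T'$ and $U'$, gives $w'\in L'$ with $\|w'-\xi\|_\infty\le\eta/2$. Put $z'=z^1-\xi+w'$. Then $z'\in\mathbb Z^{\mathcal E}+L'$ and $Tz'=Tz$. Conditions (S1) and (S2) hold by construction. □

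## 4. Integrality and rounding at the last stage

For a state $(T,z)$ of stage $R$, put $L^*=L(U,m^3)$. Let $Y$ be the set of 3-regular points of $z+L^*$. It is a finite union of polytopes and contains $z$. Throughout this section, $\rho$ is a valid pattern for $z$ on a set $E$ with $|E|\le k$.

We use the flatness theorem in the following form [19]. There is an absolute constant $\phi$ such that, if a convex body in a $j$-dimensional space misses a full-rank lattice, then its width is at most $\phi j^2$ along some nonzero vector of the dual lattice.

**Proposition 6.** *For every integer matrix $\hat D$ with $t$ rows, some $z'\in Y$ has $z'_E=\rho$ and $\hat Dz'\in\mathbb Z^t$.*

**Proof.** Put $\theta=\eta/(tm^2)$ and $q=\lceil\phi t^2/\theta\rceil$. Run FIX, adding a set $Z$ of at most $qtm^2$ edges whenever this lowers the dimension of $\hat DL(U',m^2)$. This happens at most $t$ times, so Proposition 4 applies. Obtain $z^1$ as in the preceding proof, and put $\mathcal V=\hat DL(U',m^2)$. Then $\hat Dz^1\in\mathbb Z^t+\mathcal V$. If $\mathcal V=\{0\}$, take $z'=z^1$.

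Otherwise, the stopping rule lets us choose $q$ families of relations of length at most $m^2$, all vanishing on $U'$. Each family is mapped by $\hat D$ to a basis of $\mathcal V$, and different families have disjoint supports.

Consider the zonotope $\{\sum_d\theta_d\hat Dd:|\theta_d|\le\theta\}$, where $d$ ranges over all these relations. A nonzero dual vector of the lattice $\mathcal V\cap\mathbb Z^t$ takes a nonzero integer value on some member of each basis. The width along it is therefore at least $2\theta q>\phi t^2$. Hence every translate of the zonotope in $\mathcal V$ contains a lattice point.

It follows that some $z'=z^1+\sum_d\theta_dd$ has $\hat Dz'$ integral. Since $\|z'-z^1\|_\infty\le\eta$, we have $z'\in Y$. □

The next proof combines iterated rounding [3] with a reserve of variables that absorbs the final error, in the spirit of [22].

**Proposition 7.** *Some $z'\in Y$ is a convex combination of binary vectors in $z+L^*$, all of which equal $\rho$ on $E$.*

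**Proof.** Run FIX with no extra edges. Let $B\subseteq\mathcal E\setminus U'$ be a maximal set that supports no nonzero $\{0,\pm1\}$-relation. By (5), $|B|<m$. Each $e\notin U'\cup B$ has an exchange $d^e$ supported on $B\cup\{e\}$. For $w$ vanishing on $U'$, put

$$\psi(w)=w-\sum_{e\notin U'\cup B}w_ed^e.$$

This vector is supported on $B$ and is congruent to $w$ modulo $L(U',m)$. The map $\psi$ preserves integrality and multiplies the $\ell_1$-norm by at most $m$.

For $b\in B$, let $\mathbf e_b$ be the unit vector. Using (S2), choose for each $b$ a total of $4m^4$ vectors $g=\mathbf e_b-d$, where $d$ is an exchange for $b$. Make all their supports disjoint from one another and from $U'\cup B$. Arrange the vectors belonging to $b$ in $2m^4$ pairs $(g,g')$. The four displacements

$$\pm(g-g')/2,\qquad\pm(g+g')/2 \tag{6}$$

turn the all-$\frac12$ vector on the support of the pair into a binary vector. Modulo $L(U',m)$, they equal $0$ and $\pm\mathbf e_b$, respectively.

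Let $Z$ be the union of these supports, so that $|Z|\le4m^6$. By Propositions 3 and 4, some $z'\in Y\cap(z+L(U,m))$ equals $y$ on $U'$ and $\frac12$ on $Z$. It lies in $\mathbb Z^{\mathcal E}+L(U',m^2)$. We round it randomly in three steps.

First, while at least $m$ coordinates outside $Z$ are fractional, take a relation on them from (5). Move along it to one of the two ends of the segment inside the cube, with probabilities that preserve the mean. This process ends at a point $z''$ with fewer than $m$ fractional coordinates outside $Z$.

Second, round those remaining coordinates without bias, obtaining $z'''$. Put $\xi=z''-z'''$. Then $\mathbb E\xi=0$ and $\|\xi\|_1<m$. Both $z''$ and, by (6), $z'''$ lie in $\mathbb Z^{\mathcal E}+L(U',m^2)$, so $\xi$ does too. Applying $\psi$ shows that

$$\psi(\xi)=\beta^0+\sum_j\alpha_jd^j,$$

where $\beta^0\in\mathbb Z^B$ and $0\le\alpha_j<1$. The $d^j$ are fewer than $m$ linearly independent relations supported on $B$, each of length at most $m^3$. Round the $\alpha_j$ without bias to 0 or 1. This gives a random $\beta\in\mathbb Z^B$ with

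$$\mathbb E\beta=0,\qquad\|\beta\|_1\le2m^4,\qquad\beta-\xi\in L(U',m^3).$$

Third, for each $b$, choose $|\beta_b|$ of its pairs uniformly at random and add $\operatorname{sign}(\beta_b)(g+g')/2$ to $z'''$ for each. For every other pair, add $\pm(g-g')/2$ with a random sign.

The result is binary and equals $y$ on $U'$. Modulo $L^*$, it is congruent to $z'''+\beta$, and hence to $z'$. The displacement on each pair has mean zero because $\mathbb E\beta=0$. Thus the mean of the result is $z'$. □

## 5. Constructing a set that survives the cuts

### 5.1. A tree of faces

For a group $J$, identify $\{0,1\}^J$ with the sums of subsets of its moves. We build a finite tree of depth $R$. A node of depth $i$ carries:

* a point $s_J\in\{0,1\}^J$ for each group in batches $1,\dots,i$;
* a set $F_J\subseteq\{0,1\}^J$ of density at least $2^{-iH}$ for each later group;
* a state $(T,z)$ of stage $i$, where $T$ has at most $ipH$ rows;
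* a family of *active* vectors $c\in C$, including $0$. Each has a set $E(c)$ of at most $k_0$ edges and a real row vector $\alpha$ such that

$$|(\hat c-\alpha T)_e|\le\omega_i\quad\text{for all }e\notin E(c). \tag{7}$$

At the root, each $F_J$ is the full cube and every $c$ is active, with $E(c)=\varnothing$.

To expand a node of depth $i<R$, first trim each $F_J$. Whenever some $c\in C$ has fewer than $2^{-H}|F_J|$ maximizers in the remaining set, delete those maximizers. Each pair consisting of $c$ and a value of $c$ is used at most once, and there are at most $2^H$ such pairs. So a nonempty set $F_J^*$ remains, in which every $c\in C$ has at least $2^{-H}|F_J|$ maximizers. (This deletion argument is akin to lower bounds for isolating weights; compare [8].)

Create one child for each active $b$ and each valid pattern $\rho$ on $E(b)$. By Proposition 2, there is at least one child. For this child, let $F_J'$ be the set of maximizers of $b$ in $F_J^*$. For $s\in F_J^*$, define the *deficit*

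$$\Delta_J(c,s)=\max_{s'\in F_J^*}cs'-cs\ge0.$$

Call $c$ *flat on $J$* if $\Delta_J(c,s)\ge\tau_i/p$ for at most a fraction $1/(2p)$ of the points $s\in F_J'$. An active vector remains active at the child exactly when it is flat on at least half of the groups of batch $i+1$.

**Proposition 8.** *(a) Points $s_J\in F_J'$ can be chosen for the groups of batch $i+1$ so that every $c$ that ceases to be active has $\sum_J\Delta_J(c,s_J)>9M\omega_i$.*

*(b) One can add at most $pH$ rows to $T$ so that every $c$ that remains active satisfies (7) with $\omega_{i+1}$, for a new $\alpha$ and a new set $E(c)$ of at most $k_0$ edges.*

**Proof.** For (a), choose the points independently and uniformly. If $c$ ceases to be active, the expected number of groups with deficit at least $\tau_i/p$ is at least $M^3/(4p)$. By the Chernoff bound, this number is below $M^3/(8p)$ with probability at most $\exp(-M^3/(32p))<2^{-H}$. So some choice gives every such $c$ a total deficit of at least

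$$\frac{M^3\tau_i}{8p^2}=\frac{M^2\omega_i}{16p^2h}>9M\omega_i.$$

For (b), we use the maximal-volume principle [17]. Fix a group $J$ of the batch. Form the matrix with entries $c\mu/\tau_i$, where $c\in C$ is flat on $J$ and $\mu\in J$. Among its square submatrices of order at most $p$, choose one, $N$, with the largest absolute determinant. The empty matrix has determinant 1, so $N$ is nonsingular.

Suppose that $N$ has order $p$. By maximality and Cramer's rule, the entries of $N^{-1}$ have magnitude at most 1. Hence $\|Nd\|_\infty\ge1/p$ for every nonzero integer vector $d$. On the other hand, all $p$ row vectors have deficit below $\tau_i/p$ on at least half of $F_J'$. These points have density at least $2^{-RH-1}>2^{-p}$ in the cube. Two of them therefore differ only on the columns of $N$, and their difference $d$ has $\|Nd\|_\infty<1/p$. This is a contradiction.

Thus $N$ has order less than $p$. For a flat $c$, form $c^\circ$ as in (3), using the rows and columns of $N$. For $\mu\in J$, the number $|c^\circ\mu|/\tau_i$ is the absolute ratio of a bordered determinant to $\det N$, so it is at most 1. The residual set is therefore disjoint from $J$. By Proposition 1 it hits at most $k_0$ edges, which we take as $E(c)$.

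Each unit vector of a bundle has the form $(\mu_1+\mu_2-\mu_3)/2$ in terms of the three moves of that bundle. Hence $|c^\circ\chi_e|\le\frac32h\tau_i\le\omega_{i+1}$ for $e\notin E(c)$.

Finally, each vector that remains active is flat on at least half of the groups. Since $|C|<2^H$, a greedy choice gives at most $H$ groups such that each of these vectors is flat on one of them. For each chosen group, add to $T$ the vectors $\hat c$ that index the rows of $N$. □

The child receives these points and these active vectors. It receives the sets $F_J'$ for the later batches. Its state is obtained from Proposition 5, using $\rho$ and the enlarged matrix. This completes the tree.

### 5.2. Comparing the leaves

For a leaf $\nu$, let $s_\nu$ be the sum of its points $s_J$. Let $z_\nu$, $L_\nu^*$ and $Y_\nu$ belong to its state. Put

$$K=\bigcup_\nu\{x(s_\nu,z):z\in Y_\nu\},\qquad f(c)=\max_{x\in K}cx.$$

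The set $K$ is nonempty, compact and contained in $P$. For $c\in C$, let $E_\nu(c)$ be the set $E(c)$ at the last node on the path to $\nu$ at which $c$ is active.

**Proposition 9.** *Let $z\in[0,1]^{\mathcal E}\cap(z_\nu+L_\nu^*)$, and suppose that its restriction to $E_\nu(c)$ is a convex combination of patterns valid for $z_\nu$. Then*

$$c\,x(s_\nu,z)\le f(c),$$

*with strict inequality if $c$ is not active at $\nu$. If $c$ is active at $\nu$, then on $z_\nu+L_\nu^*$ the left-hand side is an affine function of the restriction to $E_\nu(c)$.*

**Proof.** Write $E=E_\nu(c)$. Suppose first that $c$ is active at $\nu$. If $d$ is a relation of length at most $m^4$ that vanishes on $E$, then (7) gives $|\hat cd|\le m^4\omega_R<1$. Hence $\hat cd=0$. By Proposition 3(b), $\hat c$ annihilates every vector of $L_\nu^*$ that vanishes on $E$. This proves the last assertion. By Proposition 6, every valid pattern occurs in $Y_\nu$, and the inequality follows.

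Otherwise, let the last node at which $c$ is active have depth $i<R$, with $T$ and $\alpha$ as in (7). Among the patterns in the convex combination, choose $\rho$ with

$$(\hat c-\alpha T)_E\,\rho\ge(\hat c-\alpha T)_E\,z_E.$$

This pattern is valid at that node, which therefore has a child indexed by $(c,\rho)$. Take any point $x(s^*,z^*)\in K$ from a leaf below this child. We have $Tz^*=Tz$ and $z^*_E=\rho$. Since $|\mathcal E|=9M$,

$$\hat c(z^*-z)=(\hat c-\alpha T)(z^*-z)\ge-9M\omega_i.$$

The points $s^*$ and $s_\nu$ agree on the first $i$ batches. On every later group, both lie in the set $F_J^*$ of that node, and $s^*$ maximizes $c$ there. Proposition 8(a) gives $c(s^*-s_\nu)>9M\omega_i$. Adding the two inequalities proves strictness. □

## 6. Lower bounds for cutting-plane and branch-and-cut methods

**Proof of Theorem 1(a).** We show by induction that the current relaxation $Q$ contains $K$. This contradicts the assumption that $Q$ becomes empty.

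Let $cx\le c_0$ be the next cut, and let $x(s_\nu,z)\in K$ attain $f(c)$. By Proposition 2(b), the point $z$ satisfies the hypothesis of Proposition 9. Hence $c$ is active at $\nu$.

For a knapsack cut, let $c^jx\le c_0^j$ be its at most $t$ side constraints. For a lattice cut, let this list be empty. Put

$$E=E_\nu(c)\cup\bigcup_jE_\nu(c^j),$$

so that $|E|\le k$. By Propositions 2(b) and 9, there is a pattern $\rho$ on $E$, valid for $z_\nu$, such that

$$c\,x(s_\nu,z')=f(c)\quad\text{whenever }z'\in z_\nu+L_\nu^*\text{ and }z'_E=\rho. \tag{8}$$

For a lattice cut with matrix $D$, apply Proposition 6 to the matrix with columns $D\chi_e$. It gives $x\in K\subseteq Q$ with $Dx$ integral and $cx=f(c)$. Thus $f(c)\le c_0$.

For a knapsack cut, Proposition 7 gives a point of $K\subseteq Q$ that is a convex combination of binary points $x(s_\nu,z')$, with each $z'$ as in (8). By Proposition 9 and the induction hypothesis, every one of these binary points has $c^jx\le f(c^j)\le c_0^j$ for all $j$. Their convex combination satisfies the surrogate constraint, so at least one of them does. The cut is valid for that point, and again $f(c)\le c_0$. □

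**Proposition 10.** *Put $\varepsilon'=\varepsilon/4$, and let $r$ be an integer with $1\le r\le\varepsilon'\log n/\log\log n$. Consider a branch-and-cut tree for $P$ that branches on single variables and ends with empty relaxations at all leaves. Suppose that its cuts are lattice or knapsack cuts for the node relaxations, of order at most $n^{\varepsilon'/r}$ and with coefficients at most $n^r$. For large $n$, the total number of nodes and cuts exceeds $2^{n^{\varepsilon'/r}}$.*

**Proof.** We turn the tree into a refutation. At a node, let $\ell(x)$ be the sum of the $x_j$ fixed at 0 and the $1-x_j$ for the variables fixed at 1. For a cut $cx\le c_0$ at this node, we may assume that $c_0\ge-nW-1$. Replace it by

$$cx-(2nW+1)\ell(x)\le c_0.$$

This inequality holds on the cube when $\ell(x)\ge1$, and it is the original cut when $\ell(x)=0$.

For a lattice cut, append the linear part of $\ell$ to $D$. For a knapsack cut, use the replaced side constraints and the surrogate $ax+\theta\ell(x)\ge a_0$. This surrogate is globally valid for large $\theta$, because $\ell=0$ defines a face of the global relaxation that lies in the node relaxation.

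At each leaf, $\ell(x)\ge1$ is now a CG cut. At an inner node, it is a CG cut from the corresponding inequalities of the two children. At the root it reads $0\ge1$. We have used one cut for each node or original cut. The coefficients are at most $n^{3r}$, and the order is at most $n^{\varepsilon/(3r)}$. Apply Theorem 1(a) with $3r$. □

## 7. A matching construction by Chvátal–Gomory cuts

We follow the subdivision of the graph used in [2,11], but split each vertex set into many parts at once. The main point is that many sums can be fixed simultaneously at the cost of one polynomial factor in the coefficients.

Call a nonempty polytope $Q\subseteq[0,1]^n$ *$\mathcal D$-integral* if every vector of $\mathcal D$ has an integer maximum over $Q$.

**Proposition 11.** *Let $g_1,\dots,g_s$ be incidence vectors of disjoint nonempty sets, and let*

$$\mathcal D=\Big\{\sum_j\beta_jg_j:\ \beta\in\mathbb Z^s,\ \|\beta\|_\infty\le21n^2\Big\}.$$

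*If $Q$ is $\mathcal D$-integral, then some vector of $\mathcal D$ has an optimal face on which every $g_jx$ is constant and integral.*

**Proof.** Let $\bar Q$ be the image of $Q$ under $x\mapsto(g_jx)_j$, and let $F$ be its support function. Choose $y^*\in\bar Q$ of greatest Euclidean norm. Then $y^*(y^*-y)\ge\frac12\|y^*-y\|_2^2$ for all $y\in\bar Q$.

Let $\beta$ be a nearest integer vector to $20ny^*$. Each of $\beta$ and $\beta\pm\mathbf e_j$ is within distance $2n$ of $20ny^*$. A maximizer $y$ of any of them therefore satisfies $10n\|y-y^*\|_2^2\le2n\|y-y^*\|_2$, so it is within $1/5$ of $y^*$.

Every maximizer $y$ of $\beta$ satisfies

$$F(\beta)-F(\beta-\mathbf e_j)\le y_j\le F(\beta+\mathbf e_j)-F(\beta).$$

The right-hand side is at most the $j$th coordinate of a maximizer of $\beta+\mathbf e_j$. The left-hand side is at least that of a maximizer of $\beta-\mathbf e_j$. Both sides are thus integers within $1/5$ of $y_j^*$, and they coincide. □

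The next statement is a quantitative form of the rotation of cuts about a face [23,10].

**Proposition 12.** *Let $c,c'$ be integer vectors and $l=\|c'\|_1$. If $c$, $lc+c'$ and $(l+1)c+c'$ have integer maxima over $Q$, then $c'$ has an integer maximum over the optimal face of $c$.*

**Proof.** Let $F$ be the support function of $Q$, and put $\varphi(\theta)=F(\theta c+c')-\theta F(c)$ for $\theta\ge0$. This function is convex and nonincreasing, and its limit is the maximum in question. Its total decrease is at most $l$. Hence the integer $\varphi(l)-\varphi(l+1)$ lies in $[0,l/(l+1)]$ and is zero. By convexity, $\varphi$ is constant from $l$ onward. □

**Proof of Theorem 1(b).** If $r<7$, use enumeration. For $j=n,\dots,0$, the cover inequalities that exclude the assignments to the first $j$ variables are CG cuts. This takes fewer than $2^{n+1}$ unit-coefficient cuts.

Otherwise, put $q=\lfloor(r-3)/4\rfloor\ge r/10$ and $b=\lceil n^{1/q}\rceil$. Partition $V(G)$ recursively into at most $b$ parts at a time, reaching singletons within $q$ levels. Call a vertex set $A$ *violated* on a polytope if $x(\delta(A))$ is constant there, and is an integer whose parity differs from that of $\sum_{v\in A}\pi_v$.

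For each set $A$ of the hierarchy, we construct a family $\mathcal C(A)$ such that $A$ is violated on no $\mathcal C(A)$-integral polytope contained in $P$.

For a singleton, take the family $\mathcal D$ of Proposition 11 for its individual incident edges. On some face these variables are integral, and (2) forces the correct parity.

For a larger set $A$ with parts $A_j$, apply Proposition 11 to the sets of edges between two parts and between a part and the complement of $A$. There are at most $b^2$ such sets. Let $\mathcal C(A)$ consist of $\mathcal D$ and all vectors

$$lc+c',\quad(l+1)c+c',\qquad c\in\mathcal D,\quad c'\in\bigcup_j\mathcal C(A_j),\quad l=\|c'\|_1.$$

Suppose that $A$ is violated on a $\mathcal C(A)$-integral polytope. On the face given by Proposition 11, all the sums are integer constants, and $\sum_jx(\delta(A_j))\equiv x(\delta(A))\pmod2$. So some $A_j$ is violated there. By Proposition 12, the face is $\mathcal C(A_j)$-integral, which is a contradiction.

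For a singleton the coefficients are at most $n^3$. Each further level multiplies the coefficient bound by at most $n^4$ and the size of the family by $n^{O(b^2)}$. Thus $\mathcal C(V(G))$ has $n^{O(qb^2)}$ members, with coefficients at most $n^{4q+3}\le n^r$.

Starting from $P$, add a CG cut whenever a member of this family has a fractional maximum. Each member is used at most $n^{r+1}+1$ times. The set $V(G)$ is violated on every nonempty polytope, so the process ends with an empty relaxation. The logarithm of the number of cuts is $O(n^{20/r}\log^2n)$. This is at most $n^{21/r}$ for large $n$, because $\log n\le n^{\varepsilon/r}$. □

## 8. Conclusions

For an explicit family of bounded-degree parity systems, we have determined how the number of cuts depends on their coefficient size, up to the constant in the top exponent. Within the stated limits on their order, surrogate constraints, lifting, split disjunctions and branching on variables do not improve on CG cuts beyond that constant. Two-sided bounds on sums of variables play two very different roles here. Branching on them gives a quasi-polynomial tree [2], whereas using them to generate HOC cuts requires $2^{n^{\Omega(1)}}$ steps.

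Three questions remain open. The first is the correct constant in $2^{n^{\Theta(1/r)}}$; our $\varepsilon$ is very small. The second is whether the lower bound holds for lifted HOC cuts with general coefficients that use more than $n^{\varepsilon/r}$ bounding inequalities. The third is whether a comparable trade-off occurs for a single knapsack problem with polynomially bounded data.
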